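\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{^{\sf T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}

\title{Beyond quadratic termination: the optimal iteration ratio of gradient methods to the conjugate gradient method is $\Theta(\kappa^{1/4})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stepsizes with quadratic termination let the gradient method imitate the conjugate gradient (CG) method on small models. We determine how closely any stepsize rule can follow CG on all strictly convex quadratics, from all starting points and at all tolerances. If the spectrum lies in $[1,\kappa]$ and an additive term depending only on $\kappa$ is allowed, the best possible ratio of iteration counts is $\Theta(\kappa^{1/4})$. It is attained by a deterministic method that needs only $\kappa$ and the Barzilai-Borwein stepsizes of its past iterations. The lower bound allows real stepsizes, unlimited memory, exact line searches and randomization. It rises to $\Omega(\kappa^{1/2})$ for rules that are not tuned to $\kappa$. A loss of order $\kappa^{1/4}$ already occurs at two constant tolerances, even when the stepsizes are chosen with full knowledge of the problem.
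\end{abstract}

\noindent\textbf{Key words.} gradient method, Barzilai-Borwein stepsize, quadratic termination, conjugate gradient method, instance optimality, volume sampling

\smallskip
\noindent\textbf{AMS subject classifications.} 90C20, 90C25, 65F10

\section{Introduction}\label{intro}

Consider the problem
\begin{equation}\label{prob}
\min_{x\in\mathbb{R}^n}\ f(x)=\frac12x\tr Ax-b\tr x
\end{equation}
with a symmetric positive definite Hessian $A$. A gradient method generates
\begin{equation}\label{iter}
x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k),\qquad k=0,1,\ldots,
\end{equation}
and is determined by its stepsizes. Exact line searches give the steepest descent (SD) method. Barzilai and Borwein (BB) \cite{bb} obtained much better practical performance from
\begin{equation}\label{bbsteps}
\alpha_k^{BB1}=\frac{s_{k-1}\tr s_{k-1}}{s_{k-1}\tr y_{k-1}},\qquad
\alpha_k^{BB2}=\frac{s_{k-1}\tr y_{k-1}}{y_{k-1}\tr y_{k-1}},
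\end{equation}
with $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$. The BB method converges $R$-linearly \cite{dailiao}, and the limits of its speed have recently been studied in \cite{ljh,yangyuan}.

Many later stepsizes were designed to reproduce the finite termination of the conjugate gradient (CG) method \cite{hs}. Yuan \cite{yuan} did this in two dimensions. Huang, Dai and Liu \cite{hdl} obtained two dimensional termination from the BB stepsizes alone, and asked whether quadratic models of higher dimension lead to more efficient gradient methods. Three dimensional termination is treated in \cite{hdl3,xlsy}. Fletcher's limited memory method \cite{fletcher} uses Ritz values from models of any dimension, and Gu \cite{gu} proved superlinear convergence for cyclic variants of it. Zhou, Gu and Yuan \cite{zgy} related these constructions through the moments of a spectral measure. They also studied, in idealized models, the rebound of high frequency components after a long step.

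The question behind this line of work is whether stepsizes alone can do what CG does. In two respects the answer is known to be positive. Chebyshev steps attain the worst-case rate of CG \cite{young}; see \cite{pz,reichel} for related infinite sequences of stepsizes. Also, any single CG iterate can be reproduced by gradient steps that depend on the problem and on the index of that iterate \cite[Theorem 15]{agz}. However, CG is often far faster than its worst-case bound, and one run of CG serves every tolerance. The rules in \cite{bb,fletcher,hdl,yuan} likewise use the tolerance only to decide when to stop. To our knowledge, it was not known whether a rule of this kind can stay within a constant factor of CG on every problem.

In this paper we show that it cannot, and we find the order of the best factor. Let $\Q(\kappa)$ be the class of problems \eqref{prob}, of any dimension and with any starting point such that $g_0\ne0$, whose spectrum lies in $[1,\kappa]$. For $\epsilon\in(0,1)$, put
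\[
N(\epsilon)=\inf\{k:\ \|g_k\|_2\le\epsilon\|g_0\|_2\}.
\]
Let $N_{CG}(\epsilon)$ and $N_{MR}(\epsilon)$ be the same counts for CG and for the minimal residual (MR) method. The latter minimizes $\|g_k\|_2$ over the Krylov space, so $N_{MR}\le N_{CG}$.

By a \emph{stepsize rule} we mean any procedure that chooses $\alpha_k\in\mathbb{R}$ from $n$, from $x_i$, $f(x_i)$, $g_i$ and $Ag_i$ for $i\le k$, and, measurably, from a random seed. It may have $\kappa$ built in, but it does not depend on $\epsilon$. Its \emph{ratio} $\rho(\kappa)$ is the infimum of the numbers $\rho$ for which there is a constant $\beta\ge0$ with
\begin{equation}\label{ratio}
\E N(\epsilon)\le\rho\,N_{CG}(\epsilon)+\beta
\quad\text{for all problems in $\Q(\kappa)$ and all $\epsilon\in(0,1)$}.
\end{equation}
This is the usual competitive ratio of an online algorithm \cite{bey}. Our main result is that, for $\kappa\ge6$,
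\begin{equation}\label{main}
\frac1{32}\,\kappa^{1/4}\ \le\ \inf_{\text{rules}}\rho(\kappa)\ \le\ 20\,\kappa^{1/4}.
\end{equation}

The lower bound follows from the inequality $\rho(3)\rho(\kappa)\ge\sqrt\kappa/960$, which every rule obeys. The upper bound is attained by Algorithm \ref{alg}, with $\beta=O(\sqrt\kappa\log^2\kappa)$. Like the stepsize of \cite{hdl}, this algorithm observes the problem only through the numbers \eqref{bbsteps}. It builds quadratic models of growing dimension and uses a small selection of their Ritz values. We also show that a loss of order $\kappa^{1/4}$ occurs at two constant tolerances for \emph{every sequence} of stepsizes. All results assume exact arithmetic and count gradient iterations.

The rest of the paper has four sections. Section \ref{seclow} identifies the mechanism of the loss and proves the lower bound. Section \ref{secup} presents the method that attains it. Section \ref{secfix} treats fixed tolerances, and Section \ref{secend} discusses what remains open.

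\section{A mechanism and a lower bound for the gradient method}\label{seclow}

The iteration \eqref{iter} gives
\begin{equation}\label{poly}
g_k=p_k(A)g_0,\qquad p_k(\lambda)=\prod_{i<k}(1-\alpha_i\lambda).
\end{equation}
Thus $p_k$ divides every later polynomial, whereas CG may move all the zeros of its polynomial at each iteration. To make early progress, a gradient method has to take long steps before it knows the small eigenvalues exactly. We shall see that each such step can cost order $\sqrt\kappa$ iterations later.

\subsection{The cost of a long step}

For a polynomial $F(z)=\prod_i(1-a_iz)$ with $a_i\in\mathbb{C}$, define its \emph{weight}
\[
w(F)=\sum_i\min\{1,|a_i|\}.
\]
A divisor of $F$, normalized to equal one at the origin, has weight at most $w(F)$.

\begin{lemma}\label{lemw}
Let $F$ be a polynomial with $F(0)=1$. If $\log|F(z)|\le c_1+c_2\sqrt{|z|}$ for all complex $z$ with $|z|\ge1$, then $w(F)\le c_1+2c_2$.
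\end{lemma}
\begin{proof}
Jensen's formula gives $\sum_i\log^+(r|a_i|)\le c_1+c_2\sqrt r$ for $r\ge1$. Multiply by $r^{-2}$ and integrate over $[1,\infty)$. The right side gives $c_1+2c_2$. The integral of $r^{-2}\log^+(r|a|)$ equals $|a|$ when $|a|\le1$, and it increases with $|a|$. Hence the left side gives at least $w(F)$.
\end{proof}

Let $T_m$ be the Chebyshev polynomial of the first kind, and let $Z_m(L)\subset(0,L)$ be the set of zeros of $T_m(1-2\lambda/L)$. Since $T_m'(1)=m^2$, we have
\begin{equation}\label{zsum}
\sum_{\lambda\in Z_m(L)}\frac1\lambda=\frac{2m^2}{L}.
\end{equation}
The next estimate is standard.

\begin{lemma}\label{lemg}
If $u$ is a real polynomial of degree less than $m$, then for all $z\in\mathbb{C}$,
\[
|u(z)|\le\Big(2\sum_{\lambda\in Z_m(L)}u(\lambda)^2\Big)^{1/2}\exp\big(2m\sqrt{|z|/L}\big).
\]
\end{lemma}
\begin{proof}
Write $u(z)=\sum_{i<m}c_iT_i(1-2z/L)$. By discrete orthogonality, the sum $S$ of $u^2$ over $Z_m(L)$ equals $m(c_0^2+\frac12\sum_{i\ge1}c_i^2)$. The Cauchy-Schwarz inequality then gives $\sum_i|c_i|\le\sqrt{2S}$. The Taylor coefficients of $T_i$ at $1$ are nonnegative, so
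\[
|T_i(1-2z/L)|\le T_i(1+2|z|/L)=\cosh\big(2i\operatorname{arsinh}\sqrt{|z|/L}\big)\le\exp\big(2i\sqrt{|z|/L}\big).
\]
The two bounds prove the lemma.
\end{proof}

By these lemmas, a polynomial $F$ of degree $M$ with $F(0)=1$ and of moderate size on $[0,\kappa]$ has weight at most of order $M/\sqrt\kappa$, apart from a logarithmic term.

\subsection{A lower bound for all stepsize rules}

We first run the rule on a well conditioned problem, where it must accumulate weight. We then change the part of the Hessian that it has not seen. Hiding information in a tridiagonal matrix is a classical device \cite{ny}. Here the hidden part is chosen so that all the earlier steps become superfluous.

\begin{theorem}\label{thlow}
For every stepsize rule and every $\kappa\ge6$,
\begin{equation}\label{trade}
\rho(3)\,\rho(\kappa)\ge\frac{\sqrt\kappa}{960}.
\end{equation}
\end{theorem}
\begin{proof}
If $g_0$ has nonzero components along $n$ distinct eigenvalues and $\epsilon$ is small enough, then $N(\epsilon)\ge n=N_{CG}(\epsilon)$. Therefore $1\le\rho(3)\le\rho(\kappa)$, and we may assume that both ratios are finite. Let \eqref{ratio} hold with $(\rho_0,\beta_0)$ on $\Q(3)$ and with $(\rho_1,\beta_1)$ on $\Q(\kappa)$. For an integer $k\ge1$, set
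\[
\nu=\lceil2(\rho_0k+\beta_0)\rceil,\qquad m=\nu+2,\qquad M=\lceil2(\rho_1m+\beta_1)\rceil,\qquad n=m+M+1.
\]
All problems below have dimension $n$, $x_0=0$ and $b=-e_1$, so that $g_0=e_1$.

\emph{Step 1: the rule accumulates weight.} Let $J_i$ be the $i\times i$ tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $1/2$. Its spectrum lies in $(1,3)$. Its pivots in Gaussian elimination are at least $3/2$, so $\det J_i\ge(3/2)^i$.

Take $A=J_n$. The $k$-th CG polynomial is $\det(I-\lambda J_k^{-1})$, and the $k$-th CG gradient has norm $2^{-k}/\det J_k\le e^{-k}$. By \eqref{ratio} and Markov's inequality, the event
\[
\mathcal{G}=\{N(e^{-k})\le\nu\ \text{on the problem with Hessian $J_n$}\}
\]
has probability at least $1/2$.

The matrix $J_n$ is the Jacobi matrix of the probability measure $d\sigma=\frac2\pi\sqrt{1-(\lambda-2)^2}\,d\lambda$ on $[1,3]$. Hence $\|p(J_n)e_1\|_2^2=\int p^2d\sigma$ whenever $\deg p<n$. For every real $\alpha$,
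\begin{equation}\label{pot}
\int\log|1-\alpha\lambda|\,d\sigma(\lambda)\ge-20\min\{1,|\alpha|\}.
\end{equation}
Indeed, if $|\alpha|\le1/6$, the integrand is at least $\log(1-3|\alpha|)\ge-6|\alpha|$. If $|\alpha|>1/6$, the integral is at least
\[
\log|\alpha|+\frac2\pi\int_{-1}^1\log|s|\,ds\ge-\log6-\frac4\pi>-\frac{20}6.
\]
On $\mathcal G$, let $t=N(e^{-k})$. Concavity of the logarithm and \eqref{pot} give
\[
-k\ge\frac12\log\int p_t^2\,d\sigma\ge\int\log|p_t|\,d\sigma\ge-20\,w(p_t).
\]
Since $p_t$ divides $p_\nu$, we obtain
\begin{equation}\label{wlow}
w(p_\nu)\ge k/20\quad\text{on }\mathcal G.
\end{equation}

\emph{Step 2: a second problem with the same beginning.} Let $J=J_m+\tau e_me_m\tr$, where $\tau$ ranges over a small interval on which the spectrum of $J$ stays in $(1,3)$. We have
\[
\det(\lambda I-J)=\det(\lambda I-J_m)-\tau\det(\lambda I-J_{m-1}),
\]
and the two determinants on the right have no common zero. So a given number is an eigenvalue of $J$ for at most one $\tau$. For each seed, only finitely many $\tau$ make a zero of $p_\nu$ an eigenvalue of $J$. By Fubini's theorem we can fix $\tau$ so that $p_\nu$ and
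\[
\chi(\lambda)=\det(I-\lambda J^{-1})
\]
are almost surely coprime. We remove the exceptional null set from $\mathcal G$.

Let $D$ be the diagonal matrix whose entries $d_1,\ldots,d_{M+1}$ are the points of $3+Z_{M+1}(\kappa-3)$. Let $v\in\mathbb{R}^{M+1}$ be the vector of all ones, and define
\[
A_\eta=\begin{pmatrix}J&\eta\,e_mv\tr\\ \eta\,ve_m\tr&D\end{pmatrix}.
\]
For small $\eta>0$ the spectrum of $A_\eta$ lies in $[1,\kappa]$. The first $m-1$ columns of $A_\eta$ and $J_n$ coincide. By induction, for $i\le\nu=m-2$ the vectors $x_i$ and $g_i$ lie in the span of $e_1,\ldots,e_{i+1}$, and the rule receives the same data on both problems. With the same seed, it therefore produces the same $p_\nu$ for every $\eta$.

We have $A_\eta^ie_1=(J^ie_1,0)$ for $i<m$ and $A_\eta^me_1=(J^me_1,2^{1-m}\eta v)$. Since $\chi(J)=0$,
\begin{equation}\label{cgres}
\chi(A_\eta)e_1=(0,c\eta v)
\end{equation}
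with a constant $c\ne0$ independent of $\eta$. This vector is orthogonal to the $m$-th Krylov space, so it is the $m$-th CG gradient. Thus, for small $\eta$, the tolerance $\epsilon_\eta=|c|\eta\sqrt{M+1}$ satisfies $N_{CG}(\epsilon_\eta)\le m$, and on the problem with Hessian $A_\eta$,
\begin{equation}\label{expbd}
\E N(\epsilon_\eta)\le\rho_1m+\beta_1\le M/2.
\end{equation}

\emph{Step 3: the early steps must be paid for.} Suppose that for every seed in $\mathcal G$ we had $N(\epsilon_\eta)\ge M+1$ for all sufficiently small $\eta$. Fatou's lemma would then contradict \eqref{expbd}. Hence there are a seed in $\mathcal G$ and a sequence $\eta\to0$ along which $N(\epsilon_\eta)\le M$. Fix both.

Let $P_\eta$ be the polynomial \eqref{poly} at iteration $N(\epsilon_\eta)$. The gradients $g_0,\ldots,g_\nu$ are nonzero and independent of $\eta$. So for small $\eta$ we have $N(\epsilon_\eta)>\nu$, and $p_\nu$ divides $P_\eta$.

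The matrix $\operatorname{diag}(J,D)$ has $n$ simple eigenvalues. We may therefore choose eigenvalues $\lambda_i(\eta)$ and orthonormal eigenvectors $\xi_i(\eta)$ of $A_\eta$ that converge as $\eta\to0$. We number them so that the first $m$ pairs converge to those of $J$, while $\lambda_{m+i}(\eta)\to d_i$ and $\xi_{m+i}(\eta)\to e_{m+i}$. For $i\le m$, the number $\xi_i(\eta)\tr e_1$ has a nonzero limit because $J$ is unreduced tridiagonal. For $i>m$, relation \eqref{cgres} gives
\[
\chi(\lambda_i(\eta))\,\xi_i(\eta)\tr e_1=c\eta\,(1+o(1)).
\]
The stopping condition reads
\[
\sum_{i=1}^nP_\eta(\lambda_i(\eta))^2\,(\xi_i(\eta)\tr e_1)^2\le c^2\eta^2(M+1).
\]
It follows that $P_\eta(\lambda_i(\eta))\to0$ for $i\le m$, and that
\[
\limsup_{\eta\to0}\sum_{i>m}\frac{P_\eta(\lambda_i(\eta))^2}{\chi(\lambda_i(\eta))^2}\le M+1.
\]
In particular, $P_\eta$ is bounded at $n>M$ points with distinct limits. By Lagrange interpolation its coefficients are bounded, and a subsequence converges to a polynomial $P$ of degree at most $M$ with $P(0)=1$.

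Both $\chi$ and $p_\nu$ divide $P$, and they are coprime. Hence $F=P/\chi$ is a polynomial divisible by $p_\nu$, with $F(0)=1$ and $\sum_iF(d_i)^2\le M+1$. Apply Lemma \ref{lemg} to $u(z)=F(z+3)$ with $L=\kappa-3\ge\kappa/2$. For $|z|\ge1$ we have $|z-3|\le4|z|$, and so
\[
\log|F(z)|\le\frac12\log(2M+2)+6(M+1)\sqrt{|z|/\kappa}.
\]
Lemma \ref{lemw} and \eqref{wlow} now give
\[
\frac k{20}\le w(p_\nu)\le w(F)\le\frac12\log(2M+2)+\frac{12(M+1)}{\sqrt\kappa}.
\]
Divide by $k$ and let $k\to\infty$. Since $M/k\to4\rho_0\rho_1$, we get $\rho_0\rho_1\ge\sqrt\kappa/960$. Taking infima over $\rho_0$ and $\rho_1$ proves \eqref{trade}.
\end{proof}

\begin{corollary}\label{corlow}
Every stepsize rule has $\rho(\kappa)\ge\kappa^{1/4}/32$ for $\kappa\ge6$. For any fixed rule, there is a constant $c>0$ such that $\rho(\kappa)\ge c\sqrt\kappa$ for all $\kappa\ge6$.
\end{corollary}
\begin{proof}
The first claim follows from \eqref{trade} and $\rho(3)\le\rho(\kappa)$. For the second, take $c=1/(960\rho(3))$ if $\rho(3)$ is finite. Otherwise $\rho(\kappa)$ is infinite as well.
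\end{proof}

\begin{remark}
The second claim covers all rules that work without spectral bounds. These include rules of BB type and rules with quadratic termination in any dimension, whatever their memory.
\end{remark}

\section{A new gradient method with the optimal ratio}\label{secup}

In this section $\kappa\ge6$ is given. To \emph{apply} a polynomial $\prod_i(1-\lambda/\theta_i)$ with real zeros means to take gradient steps with the stepsizes $1/\theta_i$, in any order.

\subsection{Quadratic models from BB stepsizes}

Let $\mu$ be the spectral measure of $g_0$, that is, the probability measure on $[1,\kappa]$ with moments $\zeta_i=g_0\tr A^ig_0/g_0\tr g_0$. Define
\[
\|p\|_\mu=\Big(\int p^2d\mu\Big)^{1/2}=\frac{\|p(A)g_0\|_2}{\|g_0\|_2},\qquad
\gamma_k=\min\{\|p\|_\mu:\ \deg p\le k,\ p(0)=1\}.
\]
Thus $\gamma_k$ is the relative gradient norm after $k$ MR iterations. Let $q_k$ be the minimizer of least degree. It is an orthogonal polynomial for $\lambda\,d\mu$, so its zeros lie in $[1,\kappa]$.

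The following lemma is the moment recovery of \cite[Section 2.2]{zgy}, expressed through BB stepsizes.

\begin{lemma}\label{lemmom}
Suppose that $\alpha_i\ne0$ and $g_i\ne0$ for $i<t$. Then $\zeta_0,\ldots,\zeta_{2t}$ can be computed from the numbers $\alpha_i$, $\alpha_{i+1}^{BB1}$ and $\alpha_{i+1}^{BB2}$ with $i<t$.
\end{lemma}
\begin{proof}
We have $\zeta_0=1$. If $\zeta_0,\ldots,\zeta_{2i}$ are known, so is $\|p_i\|_\mu$. Since $s_i=-\alpha_ig_i$ and $y_i=As_i$, the definitions \eqref{bbsteps} give
\[
\int\lambda p_i^2\,d\mu=\frac{\|p_i\|_\mu^2}{\alpha_{i+1}^{BB1}},\qquad
\int\lambda^2p_i^2\,d\mu=\frac{\|p_i\|_\mu^2}{\alpha_{i+1}^{BB1}\alpha_{i+1}^{BB2}}.
\]
As $p_i$ has degree exactly $i$, these equations determine $\zeta_{2i+1}$ and then $\zeta_{2i+2}$.
\end{proof}

We recall what the moments $\zeta_0,\ldots,\zeta_{2K}$ determine; see \cite{gm}. If the Hankel matrix $(\zeta_{i+j})_{i,j=0}^K$ is singular, then $\mu$ has at most $K$ atoms. They are the zeros of the monic polynomial of least degree with $\|p\|_\mu=0$. Otherwise the moments determine the $K$-point Gauss rule of $\mu$. Its nodes are the Ritz values and form a set $X\subset[1,\kappa]$. Its weights $\omega_\theta$ are positive, and
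\begin{equation}\label{gauss}
\|p\|_\mu^2=\sum_{\theta\in X}\omega_\theta\,p(\theta)^2\qquad\text{whenever }\deg p<K.
\end{equation}
This rule is our $K$ dimensional quadratic model.

\begin{remark}\label{remknown}
Taking $k$ steps of size $1/\kappa$ and then applying $q_k$ gives $\|g_{2k}\|_2\le\gamma_k\|g_0\|_2$. This is essentially one sweep of the method in \cite{fletcher} with harmonic Ritz values. Since $\gamma_k$ is known after $k$ steps, a single tolerance fixed in advance can be met in $2N_{MR}(\epsilon)$ iterations. The difficulty lies in serving all tolerances with one sequence.
\end{remark}

\subsection{Repairing old steps and selecting new steps}

We need two operations. The first removes the amplification caused by an old step, at the price suggested by Section \ref{seclow}.

\begin{lemma}\label{lemrep}
For each $\theta\ge1$ there is a polynomial $R_\theta$ of degree at most $\sqrt\kappa$, with $R_\theta(0)=1$ and all zeros in $(\theta,\infty)$, such that
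\[
|(1-\lambda/\theta)R_\theta(\lambda)|\le1\qquad\text{for }0\le\lambda\le\kappa.
\]
\end{lemma}
\begin{proof}
Let $m=\lceil\pi\sqrt\kappa/4\rceil$ and $a=2\theta^{-1}\sin^2(\pi/(4m))$. Then $a\kappa\le2$, so $|T_m(1-a\lambda)|\le1$ on $[0,\kappa]$. Moreover $1-a\theta=\cos(\pi/(2m))$, so $\theta$ is the smallest zero of $T_m(1-a\lambda)$. Take $R_\theta(\lambda)=T_m(1-a\lambda)/(1-\lambda/\theta)$.
\end{proof}

The second operation chooses zeros that several future MR polynomials can adopt with a controlled loss. Let $X$ be a finite set with positive weights, and put $\|u\|^2=\sum_{\theta\in X}\omega_\theta u(\theta)^2$. Let $W$ be a space of functions on $X$ of dimension $s\ge1$. Call $\Theta\subset X$ \emph{admissible} if restriction to $\Theta$ is a bijection from $W$ onto $\mathbb{R}^\Theta$. In that case $|\Theta|=s$, and we write $I_\Theta u$ for the element of $W$ that agrees with $u$ on $\Theta$. We use the volume sampling inequality of \cite{dw,drvw}, whose proof we include.

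\begin{lemma}\label{lemvol}
There is a probability distribution on the admissible sets such that
\[
\E\|u-I_\Theta u\|^2\le(s+1)\|u\|^2\qquad\text{for every function $u$ on $X$}.
\]
\end{lemma}
\begin{proof}
Identify $u$ with the vector $(\sqrt{\omega_\theta}\,u(\theta))_{\theta\in X}$. Let the columns of $U$ be an orthonormal basis of $W$, and let subscripts select rows. By the Cauchy-Binet formula, the numbers $(\det U_\Theta)^2$ with $|\Theta|=s$ sum to one. They are positive exactly for admissible sets, and we take them as probabilities. For admissible $\Theta$ and $\theta\notin\Theta$, the Schur complement formula gives
\[
\big(\det[U\ u]_{\Theta\cup\{\theta\}}\big)^2=(\det U_\Theta)^2\,(u-I_\Theta u)_\theta^2.
\]
Sum over these pairs $(\Theta,\theta)$. Each set of size $s+1$ occurs at most $s+1$ times. By the Cauchy-Binet formula again, the sum is at most $(s+1)\det([U\ u]\tr[U\ u])\le(s+1)\|u\|^2$.
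\end{proof}

\subsection{The method and its iteration count}

Put
\[
h=\lfloor\log_2\kappa^{1/4}\rfloor,\qquad H=2^h,\qquad K_j=H2^j+1,
\]
so that $\kappa^{1/4}/2<H\le\kappa^{1/4}$. The normalized Chebyshev polynomial
\[
C_K(\lambda)=T_K\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big)\Big/T_K\Big(\frac{\kappa+1}{\kappa-1}\Big)
\]
has its zeros in $[1,\kappa]$ and satisfies the classical bound
\begin{equation}\label{cheb}
|C_K(\lambda)|\le\min\{1,\,2e^{-2K/\sqrt\kappa}\}\qquad\text{on }[1,\kappa].
\end{equation}

Stage $j$ of Algorithm \ref{alg} aims at the accuracy $\gamma_{2^j}$. It builds a model about $H$ times larger than this accuracy requires, and so learns the MR polynomials of the next $h$ stages. It then selects at most $2^j$ Ritz values that suit all of these polynomials. The selected steps need no repair until stage $j+h+1$. Relative to $2^j$, looking ahead costs order $H$ and repairing costs order $\sqrt\kappa/H$. Our choice of $H$ balances the two.

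\begin{algorithm}[ht]
\caption{A gradient method with ratio $O(\kappa^{1/4})$}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $x_0$ and $\kappa$. Stop whenever the gradient vanishes.
\FOR{$j=0,1,2,\ldots$}
\STATE If $j>h$, apply $R_\theta$ for every $\theta\in\Theta_{j-h-1}$.
\STATE Apply $C_{K_j}$, and compute $\zeta_0,\ldots,\zeta_{2K_j}$ by Lemma \ref{lemmom}.
\STATE If $\mu$ has at most $K_j$ atoms, use their reciprocals as stepsizes and stop. Otherwise compute the $K_j$-point Gauss rule, with node set $X_j$.
\STATE Set $u_{j+h}=q_{2^{j+h}}$. If $j=0$, also set $u_\ell=q_{2^\ell}$ for $0\le\ell<h$.
\STATE Let $P_j=\prod_{i=\max\{0,j-h\}}^{j-1}\pi_i$. Let $W_j$ be the space of polynomials of degree at most $2^j$ that are divisible by $\lambda P_j(\lambda)$.
\STATE Choose a set $\Theta_j\subset X_j$, admissible for $W_j$, such that
\begin{equation}\label{select}
\|u_\ell-I_{\Theta_j}u_\ell\|_\mu^2\le2^{\ell+2}\|u_\ell\|_\mu^2\qquad\text{for }j\le\ell\le j+h.
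\end{equation}
\STATE Replace $u_\ell$ by $u_\ell-I_{\Theta_j}u_\ell$ for $j\le\ell\le j+h$.
\STATE Apply $\pi_j(\lambda)=\prod_{\theta\in\Theta_j}(1-\lambda/\theta)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Empty products equal one. To make the method deterministic, take the lexicographically first set satisfying \eqref{select}. The measure $\mu$ always refers to $g_0$, so the method is never restarted. It stores a fixed number of vectors of length $n$, all its stepsizes lie in $(0,1]$, and it uses no function values, line searches or Hessian products.

\begin{theorem}\label{thup}
Algorithm \ref{alg} is well defined on $\Q(\kappa)$. For every $k=2^j$ with $j\ge0$, there is an iteration $t\le10\kappa^{1/4}k$ such that
\begin{equation}\label{upbd}
\|g_t\|_2\le\Gamma_k\,\gamma_k\,\|g_0\|_2,\qquad
\Gamma_k=2\,(4k)^{\frac12\log_2(2k)}\,e^{-k/\kappa^{1/4}}.
\end{equation}
Consequently, there is an absolute constant $C$ such that, for all problems in $\Q(\kappa)$ and all $\epsilon\in(0,1)$,
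\begin{equation}\label{upcount}
N(\epsilon)\le\max\big\{20\kappa^{1/4}N_{MR}(\epsilon),\ C\sqrt\kappa\log^2\kappa\big\}.
\end{equation}
\end{theorem}
\begin{proof}
We show by induction on $j$ that, unless the method has stopped, stage $j$ can be carried out with $|\Theta_j|\le2^j$, and that at its end the following hold for $j\le\ell\le j+h$:
\begin{itemize}
\item[(a)] $\deg u_\ell\le2^\ell$ and $u_\ell(0)=1$;
\item[(b)] $u_\ell$ is divisible by $\prod_{i=\max\{0,\ell-h\}}^{j}\pi_i$;
\item[(c)] $\|u_\ell\|_\mu^2\le2^{(\ell+2)(j+1)}\gamma_{2^\ell}^2$.
\end{itemize}
Just before the selection in stage $j$, these statements hold for $j\le\ell\le j+h$ with $j-1$ in place of $j$ in (b) and (c). For an old polynomial this is the induction hypothesis. For a new one, the product in (b) is empty and $\|u_\ell\|_\mu=\gamma_{2^\ell}$.

We have $\deg P_j\le\sum_{i<j}2^i<2^j$. Hence $W_j$ has dimension $s=2^j-\deg P_j$, with $1\le s\le2^j$. The polynomials $u_\ell$ and the elements of $W_j$ have degree less than $K_j$. They are therefore determined by their values on $X_j$, and their norms are given by \eqref{gauss}. In particular $\|u_\ell\|_\mu>0$. By Lemma \ref{lemvol}, some admissible $\Theta$ satisfies
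\[
\sum_{\ell=j}^{j+h}2^{j-\ell-1}\,\frac{\|u_\ell-I_\Theta u_\ell\|_\mu^2}{\|u_\ell\|_\mu^2}\le s+1\le2^{j+1}.
\]
Such a set satisfies \eqref{select}, so the selection is possible.

Statement (c) follows from \eqref{select}. Statement (a) is preserved because the elements of $W_j$ have degree at most $2^j$ and vanish at the origin. For (b), let $G=\prod_{i=\max\{0,\ell-h\}}^{j-1}\pi_i$. This polynomial divides the old $u_\ell$. Since $\ell\ge j$, it also divides $P_j$, and hence $I_{\Theta_j}u_\ell$. So $G$ divides the new $u_\ell$. The new $u_\ell$ vanishes on $\Theta_j$, so $\pi_j$ divides it too. Admissibility implies that $P_j$ has no zero in $\Theta_j$. Thus $G$ and $\pi_j$ are coprime, which proves (b) and completes the induction.

Now take $\ell=j$. By (b), the polynomial $P_j\pi_j$ divides $u_j$. It has degree exactly $2^j$ and equals one at the origin. By (a), we must have $u_j=P_j\pi_j$. With $k=2^j$, statement (c) gives
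\begin{equation}\label{active}
\|P_j\pi_j\|_\mu\le2^{(j+2)(j+1)/2}\gamma_k=(4k)^{\frac12\log_2(2k)}\gamma_k.
\end{equation}
If stage $j$ ends at iteration $t$, the polynomial of all the steps taken is
\[
p_t=\Big(\prod_{i<j-h}\ \prod_{\theta\in\Theta_i}(1-\lambda/\theta)R_\theta\Big)\Big(\prod_{i\le j}C_{K_i}\Big)P_j\pi_j.
\]
On $[1,\kappa]$, the first factor has modulus at most one by Lemma \ref{lemrep}. By \eqref{cheb}, the second has modulus at most $2e^{-2K_j/\sqrt\kappa}\le2e^{-k/\kappa^{1/4}}$. Together with \eqref{active}, this gives the inequality in \eqref{upbd}. If the method stops in or before stage $j$, its last gradient is zero and the inequality holds as well.

The number of steps in stage $i$, including a possible termination, is at most
\[
\sqrt\kappa\,2^{i-h-1}+2K_i\le\kappa^{1/4}2^i+4\kappa^{1/4}2^i.
\]
Summing over $i\le j$ gives $t\le10\kappa^{1/4}k$.

Finally, $\log\Gamma_k=O(\log^2(2k))-k/\kappa^{1/4}$. So there is a power of two $k_0=O(\kappa^{1/4}\log^2\kappa)$ such that $\Gamma_k\le1$ for all $k\ge k_0$. Let $k$ be the least power of two with $k\ge\max\{N_{MR}(\epsilon),k_0\}$. Then $\Gamma_k\gamma_k\le\epsilon$ and $k\le\max\{2N_{MR}(\epsilon),k_0\}$, which proves \eqref{upcount}.
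\end{proof}

Since $N_{MR}\le N_{CG}$, Corollary \ref{corlow} and Theorem \ref{thup} prove \eqref{main}.

\begin{remark}
The bound \eqref{upbd} has no additive term, and $\Gamma_k$ is bounded by a function of $k$ alone. It therefore also applies when MR needs very few iterations. It yields a comparison of function values too. Writing $f^*=\min f$, we have $\|g\|_2^2/\kappa\le2(f-f^*)\le\|g\|_2^2$ at every point. Hence $f(x_t)\le f(x_k^{CG})$ as soon as $\Gamma_k\le\kappa^{-1/2}$, which again holds beyond a threshold $k=O(\kappa^{1/4}\log^2\kappa)$.
\end{remark}

\section{Fixed tolerances}\label{secfix}

The proof of Theorem \ref{thlow} uses very small tolerances and hides part of the Hessian. If no additive term is allowed in the comparison with CG, neither device is needed. We give explicit diagonal problems on which two constant tolerances conflict for every sequence of stepsizes.

\begin{theorem}\label{thfix}
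There is an absolute constant $\delta\in(0,2/5)$ with the following property. Let $M=\lfloor\sqrt{\delta\kappa/2}\rfloor$, and let $K$ be an integer with $2\le K\le M$. Then there is a problem in $\Q(\kappa)$, of dimension $K+M$, such that
\[
N_{CG}(2/5)=1\qquad\text{and}\qquad N_{CG}(\delta)\le K,
\]
while every sequence of real stepsizes satisfies
\[
N(2/5)\ge K\qquad\text{or}\qquad N(\delta)>M.
\]
\end{theorem}
\begin{proof}
All constants in this proof, including those implied by $O(\cdot)$, are absolute, and $\delta$ is taken sufficiently small.

Let $Y=Z_{K-2}(\kappa)$, which is empty if $K=2$, and let $Z=Z_M(\kappa)$. By \eqref{zsum}, on each of these sets
\begin{equation}\label{small}
\sum\lambda^{-1}\le\delta,\qquad\text{and hence}\qquad\lambda\ge1/\delta,\quad\sum\lambda^{-2}\le\delta^2.
\end{equation}
Let $A$ be diagonal, with entries $1$, $2$, the points of $Y$ and the points of $Z$. Let the corresponding components of $g_0$ be $2$, $1$, $4\lambda^{-2}$ and $\lambda^{-3}$. Then
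\begin{equation}\label{norm}
\|p(A)g_0\|_2^2=4p(1)^2+p(2)^2+16\sum_{\lambda\in Y}\frac{p(\lambda)^2}{\lambda^4}+\sum_{\lambda\in Z}\frac{p(\lambda)^2}{\lambda^6}.
\end{equation}
We have $\|g_0\|_2^2=5+O(\delta)$, so the tolerance $2/5$ corresponds to the squared gradient norm $4/5+O(\delta)$.

Put $\chi(\lambda)=(1-\lambda)(1-\lambda/2)$. On $Y\cup Z$ we have $\chi(\lambda)/\lambda^2=1/2+O(\delta)$. If a real polynomial $p$ satisfies
\begin{equation}\label{near}
p(0)=1,\qquad p(1)=O(\delta),\qquad p(2)=O(\delta),
\end{equation}
then division by $\chi$ gives
\begin{equation}\label{divide}
p=\chi r+l,\qquad r(0)=1+O(\delta),
\end{equation}
where $l$ is affine with coefficients $O(\delta)$.

\emph{Step 1: if \eqref{near} holds and $\deg p<K$, then $\|p(A)g_0\|_2>1$.} For $K=2$ there is no such $p$, since $r$ would be zero. For $K>2$ we have $\deg r<K-2$, and Lemma \ref{lemg} at $z=0$ gives $\sum_Yr^2\ge r(0)^2/2$. By \eqref{small}, the sum over $Y$ in \eqref{norm} alone gives
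\[
\|p(A)g_0\|_2\ge(2-O(\delta))\Big(\sum_Yr^2\Big)^{1/2}-O(\delta)\ge\sqrt2-O(\delta)>1.
\]

\emph{Step 2: the CG counts.} The first CG step is an SD step. Its stepsize is $5/6+O(\delta)$, and it gives the squared gradient norm $5/9+O(\delta)$. Thus $N_{CG}(2/5)=1$.

The polynomial $\chi(\lambda)T_{K-2}(1-2\lambda/\kappa)$ has degree $K$ and equals one at the origin. It vanishes at $1$, at $2$ and on $Y$, and its modulus is at most $\lambda^2/2$ on $Z$. Hence $\|g_K^{MR}\|_2\le\delta/2$. Also $\|g_{K-1}^{MR}\|_2\ge\delta$, since otherwise $q_{K-1}$ would satisfy \eqref{near} and contradict Step 1. The standard relation between CG and MR residuals \cite{cullum} gives
\[
\|g_K^{CG}\|_2^{-2}=\|g_K^{MR}\|_2^{-2}-\|g_{K-1}^{MR}\|_2^{-2}\ge3\delta^{-2}.
\]
Therefore $N_{CG}(\delta)\le K$.

\emph{Step 3: a run with $N(\delta)\le M$ has just two long steps.} Suppose that $t=N(\delta)\le M$, and let $p=p_t$. Then $\|p(A)g_0\|_2\le3\delta$, so \eqref{near} and \eqref{divide} hold. Write $r(\lambda)=r(0)+\lambda u(\lambda)$, so that
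\[
\frac{p(\lambda)}{\lambda^3}=\frac{\chi(\lambda)}{\lambda^2}\Big(u(\lambda)+\frac{r(0)}\lambda\Big)+\frac{l(\lambda)}{\lambda^3}.
\]
By \eqref{small} and \eqref{norm}, we get $(\sum_Zu^2)^{1/2}=O(\delta)$. Since $\deg u<M$ and $2M/\sqrt\kappa\le\sqrt{2\delta}$, Lemma \ref{lemg} gives
\begin{equation}\label{ubd}
|u(z)|\le C_1\delta\,e^{\sqrt{2\delta|z|}}\qquad\text{for all }z\in\mathbb{C}.
\end{equation}
In particular $p=\chi+O(\delta)$ on $[0,3]$. By its changes of sign, $p$ has real zeros $\theta_1=1+O(\delta)$ and $\theta_2=2+O(\delta)$.

Write $p=\tilde\chi F$ with $\tilde\chi(z)=(1-z/\theta_1)(1-z/\theta_2)$. Uniformly for $|z|\ge3$, we have $\chi/\tilde\chi=1+O(\delta)$ and $l/\tilde\chi=O(\delta)$. So \eqref{divide} and \eqref{ubd} give
\[
|F(z)|\le(1+C_2\delta|z|)\,e^{\sqrt{2\delta|z|}}\qquad\text{for }|z|\ge3.
\]
Using $\log(1+y)\le\sqrt y$, and the maximum principle for $|z|\le3$, we obtain $\log|F(z)|\le C_3\sqrt{\delta|z|}$ for all $|z|\ge1$. Lemma \ref{lemw} gives $w(F)=O(\sqrt\delta)<1$. Hence, apart from the two stepsizes $1/\theta_1$ and $1/\theta_2$, the absolute values of $\alpha_0,\ldots,\alpha_{t-1}$ sum to $O(\sqrt\delta)$.

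\emph{Step 4: such a run has $N(2/5)\ge K$.} Let $t'=N(2/5)\le t$. By Step 3, the factors of $p_{t'}$ other than those of the two long steps have product $1+O(\sqrt\delta)$ at $\lambda=1$ and at $\lambda=2$. If the step $1/\theta_2$ is not among the first $t'$ steps, then $|p_{t'}(2)|=1+O(\sqrt\delta)$, whether or not $1/\theta_1$ is among them. If $1/\theta_2$ is among them and $1/\theta_1$ is not, then $2|p_{t'}(1)|=1+O(\sqrt\delta)$. Both cases contradict $\|g_{t'}\|_2^2\le4/5+O(\delta)$.

So both long steps have been taken, and $p_{t'}$ satisfies \eqref{near}. Since $\|g_{t'}\|_2<1$, Step 1 gives $t'\ge K$.
\end{proof}

\begin{remark}
Take $K=\lceil\sqrt M\,\rceil$ in Theorem \ref{thfix}. Then every sequence of stepsizes is slower than CG by a factor $\Omega(\kappa^{1/4})$ at one of the two tolerances.

This order is sharp for fixed tolerances. Carry out the sweep of Remark \ref{remknown} with $k=\lceil\kappa^{1/4}\rceil$, and then apply $C_{\lceil\sqrt\kappa\rceil}$ repeatedly. If $N_{MR}(\epsilon)\le k$, then $N(\epsilon)\le2k$. In all cases $N(\epsilon)\le2k+O(\sqrt\kappa\log(2/\epsilon))$ by \eqref{cheb}. Hence this rule satisfies
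\[
N(\epsilon)=O\big(\kappa^{1/4}\log(2/\epsilon)\big)\,N_{MR}(\epsilon).
\]
Algorithm \ref{alg} is needed to make the factor independent of $\epsilon$.
\end{remark}

\begin{remark}
Take $K=2$ instead. Then CG reaches the tolerance $\delta$ in two iterations. A gradient method that begins with an exact line search has $N(2/5)=1$, and so it needs $\Omega(\sqrt\kappa)$ iterations to reach $\delta$, however the later stepsizes are chosen. This applies to Yuan's method \cite{yuan} and to the method for quadratics in \cite{hdl}, although both are built on two dimensional quadratic termination.
\end{remark}

\section{Conclusion and discussion}\label{secend}

We have shown that the best ratio between a gradient method and CG, over all quadratics with spectrum in $[1,\kappa]$ and all tolerances, is of order $\kappa^{1/4}$. This gives a quantitative answer to the question in \cite{hdl} about quadratic models of higher dimension. Models of growing dimension, built from BB stepsizes alone, attain the optimal order. No use of models can bring the ratio down to a constant, and a rule that is not tuned to $\kappa$ loses at least order $\sqrt\kappa$.

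Algorithm \ref{alg} establishes an iteration bound, and we do not propose it as a practical solver. Its scalar storage grows, we have not counted the scalar work of the selection \eqref{select}, and recovering a Gauss rule from moments is ill conditioned. A stable method with a similar guarantee would be of interest.

Two theoretical questions also remain. We do not know whether a factor of order $\kappa^{1/4}$ can be achieved for all tolerances with $\beta=0$ in \eqref{ratio}. Nor have we shown that a rule without spectral bounds attains the order $\sqrt\kappa$ in Corollary \ref{corlow}.

\end{document}
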